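# A Universal Overtraining Law for Next-token Prediction in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In overparameterized linear next-token prediction (NTP), gradient descent (GD) memorizes the corpus and diverges along a max-margin direction, the NTP-SVM. We determine what the trained model predicts on contexts it has never seen. We work with a class of embeddings defined by three conditions on the Gram matrix, which includes suffix features and features of wide networks. As the corpus grows, the prediction at each training time $t$ converges to a function of the true next-token law, and this function does not depend on the embedding. When contexts occur once and the next token has distribution $p$, the function is proportional to $p_v(t/p_v)^{p_v}$ for large $t$. The distortion can be undone. We give an explicit inverse at every point of the regularization path, and an inverse for GD along every diverging sequence of training times. In particular, projecting the NTP-SVM logits onto the simplex consistently estimates the entire next-token distribution, with no parametric or smoothness assumption. For repeated contexts with sparse soft labels, we identify the corresponding limits and relate them to Kneser–Ney smoothing.

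## 1 Introduction

Language models are trained to predict the next token, and a large enough model can fit its corpus in many ways. Thrampoulidis [1] identified the fit that GD selects when a linear decoder is trained on fixed context embeddings. The decoder has a finite component, which reproduces the log-odds of the tokens observed after each distinct context. It also has a diverging component, which separates those tokens from all others with maximum margin. The direction of the second component is the NTP-SVM solution $W^{\rm mm}$.

This describes the model on its training contexts. Generalization is left open in [1], along with the choice of a performance measure and of a statistical model suited to discrete token sequences. We therefore ask:

*When NTP training continues past the point of memorization, what distribution does the model predict on a fresh context, and how much of the true distribution does it retain?*

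One might expect little to be retained. The NTP-SVM is computed from supports alone and ignores the observed frequencies. The logits diverge, so the predictions collapse. In logistic regression, GD at convergence is known to be miscalibrated and to have unbounded test loss [5].

We show that the collapse follows an exact law. Suppose each training context occurs once, and let $p$ be the true next-token distribution at a fresh context $x$. In the large-corpus limit, the prediction at training time $t$ satisfies

$$
q_t(v\mid x)\ \propto\ (1+o(1))\;p_v\Big(\frac{t}{p_v}\Big)^{p_v}\qquad (t\to\infty). \tag{1}
$$

The exponent of $t$ is the true probability. The logits therefore diverge at speeds that encode $p$, and $p$ can be read off the max-margin direction.

**Model.** As in [1], a corpus is a list of distinct contexts, each with a sparse vector of next-token counts. We draw these pairs independently, and we allow the law of the counts to depend on the context in an arbitrary way. Our assumptions concern the embedding. Roughly, fitting a fixed function of the context must be much cheaper in norm than memorizing noise, and almost all directions must be equally expensive to memorize.

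### 1.1 Contributions and Organization

**Formulation.** Sec. 3 states the conditions on the embedding and verifies them in three examples. It also introduces a finite-dimensional population problem in which no embedding appears.

**Regularization path.** Sec. 4 finds the limiting prediction at every ridge level and inverts it explicitly (Theorem 1).

**Universality and the overtraining law.** Sec. 5 shows that GD follows the population gradient flow on both training and fresh contexts (Theorem 2). We then compare this flow with Kneser–Ney smoothing, with explicit error bounds, and derive (1) and its soft-label form (Theorem 3).

**Generalization of the NTP-SVM.** Theorem 4 determines the fresh logits of $W^{\rm mm}$, and of GD at any diverging time, for arbitrary support patterns. It yields consistent probability estimates, correct token rankings and the exact growth rate of the test loss.

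Secs. 6 and 7 cover earlier work and limitations. The appendix contains complete proofs.

## 2 Setup

**Distinct contexts and counts.** Fix a vocabulary size $V$ and an integer $R$. A *count vector* is $N\in\mathbb N^V$ whose total $|N|$ satisfies $1\le |N|\le R$. We write $S$ for its support.

The training set consists of $m$ independent pairs $(x_j,N_j)$, with $x_j\sim\mu$ and $N_j\sim\nu_{x_j}$. The map $x\mapsto\nu_x$ is only assumed to be measurable. In the notation of [1], $\hat p_j=N_j/|N_j|$ and $\hat\pi_j=|N_j|/n$, where $n=\sum_j|N_j|$. A *fresh context* is an independent draw $x\sim\mu$.

Two special cases are useful. In the *sampled model*, a context receives a random multiplicity, and each occurrence is followed by an independent token from a distribution $p(x)$. In the *single-occurrence model*, the multiplicity is one. In both, $p(x)$ may have zero entries.

**Training.** A decoder $W$ maps the embedding $h(x)$, an element of a Hilbert space, to logits $Wh(x)\in\mathbb R^V$. The map $h$ may depend on $m$. Let $h_j=h(x_j)$, and let $K$ be the Gram matrix of $h_1,\dots,h_m$.

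Logits $\ell$ give *fitted counts* $X=|N|\operatorname{softmax}(\ell)$ and a *residual* $r=N-X$. With $\mathrm{KL}(N\|X)=\sum_vN_v\log(N_v/X_v)$, define

$$
F_N(\ell)=\mathrm{KL}(N\|X),\qquad L(W)=\sum_{j\le m}F_{N_j}(Wh_j).
$$

Thus $L/n$ is the cross-entropy minus the empirical entropy, and $\nabla F_N=-r$.

GD starts at $W_0=0$ and iterates $W_{k+1}=W_k-\eta\nabla L(W_k)$, with any step size $0<\eta\le 1/(R\|K\|)$. The decoder at time $t$ is $W(t)=W_{\lfloor t/\eta\rfloor}$.

**NTP-SVM.** For a support $S$, let

$$
\mathcal C_S=\{y:\ y_z=y_{z'}\ \text{ and }\ y_z\ge y_v+1\ \text{ for all } z,z'\in S,\ v\notin S\}.
$$

Following [1], $W^{\rm mm}$ is the decoder of minimum Frobenius norm such that $Wh_j\in\mathcal C_{S_j}$ for all $j$.

## 3 When does the choice of embedding stop mattering?

Interpolating a vector of targets $y$ requires squared norm $y^\top K^{-1}y$. Our assumption is about this cost.

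**Assumption 1.** Let $K^+$ be the Gram matrix of the embeddings of $2m$ independent contexts. As $m\to\infty$:

- (i) $\lambda_{\min}(K^+)\ge c$ with probability tending to one, for some constant $c>0$.
- (ii) For every $\epsilon>0$, only $o_P(m)$ eigenvalues of $K^+$ lie outside $[1-\epsilon,1+\epsilon]$.
- (iii) For every fixed bounded measurable function of the context, its vector of values $f$ satisfies $f^\top(K^+)^{-1}f=o_P(m)$.

Condition (i) is a quantitative form of the overparameterization condition in [1, Lemma 1]. The value $1$ in (ii) is a normalization. Rescaling $h$ changes the unit of time and does not change the NTP-SVM logits.

In parts (b) and (c) below, a context is the whole past of a stationary token source, and $x^{(i)}$ is its $i$-th most recent token.

**Proposition 1.** *Each of the following embeddings satisfies Assumption 1 after a deterministic rescaling.*

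*(a) **Shared and private features.** $K^+=K_0+I$, where $K_0$ is the Gram matrix of a fixed bounded feature map $\phi$ into a separable Hilbert space, and the functions $\langle w,\phi(\cdot)\rangle$ are dense in $L^2(\mu)$.*

*(b) **Suffix features.** $h(x)$ concatenates, over all $k\ge0$, the one-hot code of the last $k$ tokens multiplied by $((k+1)(k+2))^{-1/2}$. The source is ergodic, and the probability that two independent contexts share their last $k$ tokens decays exponentially in $k$.*

*(c) **Wide networks on long contexts.** The kernel is*

$$
\varphi\Big(\sum_{i\ge1}2^{-i-1}\mathbf 1[x^{(i)}=\tilde x^{(i)}]+\frac1{2T}\sum_{i\le T}\mathbf 1[x^{(i)}=\tilde x^{(i)}]\Big),
$$

*where $\varphi$ is a non-polynomial power series with nonnegative summable coefficients. The source is weakly mixing and not constant, and $T=T_m$ grows sufficiently fast.*

Example (b) is a single fixed embedding of token sequences. Example (c) includes the conjugate and tangent kernels of infinitely wide ReLU networks [19, 20] applied to position-weighted one-hot tokens.

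### 3.1 The population problem

Assumption 1 suggests splitting the training logits into two parts. A shared part $b$ depends only on $x$ and costs almost nothing. A private part $u_N$ responds to the realized counts and is charged its squared norm. Only the shared part should carry over to a fresh context.

Fix a law $\nu$ of count vectors. Call a token *active* if it belongs to $S$ with positive probability, and restrict attention to active tokens. For $u=(u_N)_N$, with norm $\|u\|^2=\mathbb E_\nu\|u_N\|^2$, define

$$
G_\nu(u)=\min_b\ \mathbb E_\nu F_N(b+u_N). \tag{2}
$$

Modulo constant vectors, the objective is coercive in $b$ and has a positive definite Hessian. So the minimizer $b(u)$ is unique modulo constants and is smooth in $u$.

Let $X_N$ and $r_N$ be the fitted counts and residuals at the logits $b(u)+u_N$. Then

$$
\mathbb E_\nu r_N=0,\qquad \nabla G_\nu(u)=-r .
$$

The function $G_\nu$ is convex with an $R$-Lipschitz gradient, because partial minimization preserves convexity and quadratic upper bounds.

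The *prediction* of the state $u$ is $\operatorname{softmax}(b(u))$. We extend predictions, $u_N$, $X_N$ and $r_N$ by zero to inactive tokens.

## 4 Regularization path

For $t>0$, let $\widehat W_t$ minimize $L(W)+\|W\|^2/(2t)$. Let $\widehat\Psi_t(\nu)$ be the prediction of the minimizer of $G_\nu(u)+\|u\|^2/(2t)$.

Given a distribution $q$, form the stochastic matrix whose rows are

$$
Q_z(q)=\arg\min_{Q\in\Delta^{V-1}}\ \mathrm{KL}(Q\|q)+\tfrac t2\|Q-e_z\|^2,\qquad z\in[V].
$$

Let $\mathcal D_t(q)$ be its stationary distribution, which we show is unique.

**Theorem 1 (Overfitting on the regularization path is invertible).** *Under Assumption 1, for every fixed $t>0$ and a fresh context $x$,*

$$
\operatorname{softmax}(\widehat W_th(x))\ \to\ \widehat\Psi_t(\nu_x)\quad\text{in probability as } m\to\infty.
$$

*In the single-occurrence model, $\mathcal D_t\big(\operatorname{softmax}(\widehat W_th(x))\big)\to p(x)$ in probability.*

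The correction $\mathcal D_t$ depends only on $t$ and needs no held-out data.

*Proof sketch (App. B.3 for details).* Residuals computed from the population problem have conditional mean zero. We show that damping a vanishing share of them makes them exactly orthogonal to the $o(m)$ exceptional directions of $K$. The damped residuals form a dual certificate, and condition (iii) supplies a matching primal point. A ghost-sample argument then carries the shared logits to fresh contexts. Finally, the equation $\mathbb E r_N=0$ says that $p$ is stationary for $Q$.

## 5 Gradient Descent

Let $u(t;\nu)$ solve $\dot u=-\nabla G_\nu(u)$ with $u(0)=0$. Write $X_N(t;\nu)$ for its fitted counts and $\Psi_t(\nu)$ for its prediction.

**Theorem 2 (Universality).** *Under Assumption 1, for every fixed $t>0$ and a fresh context $x$,*

$$
\operatorname{softmax}(W(t)h(x))\ \to\ \Psi_t(\nu_x)\quad\text{in probability as } m\to\infty.
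$$

*The fitted counts $X_j(t)$ of the training contexts satisfy $\frac1m\sum_j\|X_j(t)-X_{N_j}(t;\nu_{x_j})\|\to0$ in probability.*

The flow starts from the token frequencies, since $\Psi_0(\nu)=\mathbb EN/\mathbb E|N|$. Its later motion is entirely due to memorization, and we describe that motion next.

### 5.1 The overtraining law

Fix $\nu$, and let $\nu_{\min}$ be the mass of its smallest atom. Define

$$
a_v=\mathbb P(v\in S),\qquad s=\mathbb E|S|,\qquad g=\frac as,\qquad B=1+\log\frac R{\nu_{\min}},\qquad \kappa=\frac{\operatorname{Var}(|S|)\,\|g\|_2^2}{s}.
$$

The distribution $g$ weights a token by how many *distinct* contexts it follows. It is the continuation distribution of Kneser and Ney [14]. In the interpolated form of [15], their estimator with discount $\delta$ is

$$
\mathrm{KN}_\delta(v\mid N)=\frac{(N_v-\delta)_++\delta|S|\,g_v}{|N|}.
$$

**Theorem 3 (Overtraining law).** *There is an absolute constant $C$ with the following property. Let $\tau=\log t$ and $\varepsilon=B^2/\tau+\kappa\tau$. If $\tau\ge CB$ and $\varepsilon\le1$, then*

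$$
\mathbb E\big\|X_N(t;\nu)-|N|\,\mathrm{KN}_{1/t}(\cdot\mid N)\big\|_1\le C\varepsilon^{1/6}\,\frac st, \tag{3}
$$

$$
\mathrm{KL}\big(g\,\|\,\Psi_t(\nu)\big)\le C\big(s\varepsilon+\|a\|_\infty\tau\big). \tag{4}
$$

*If $|S|$ is constant under $\nu$, then for active tokens, as $t\to\infty$,*

$$
\Psi_t(\nu)_v\ \propto\ (1+o(1))\;a_v\Big(\frac{\gamma_v\,t}{a_v}\Big)^{a_v},\qquad \log\gamma_v=\mathbb E[\log N_v\mid v\in S]. \tag{5}
$$

The expected discounted mass is $s/t$, so (3) bounds the relative error in the smoothing itself.

In the single-occurrence model, $a=g=p$, $\kappa=0$ and $\gamma_v=1$, so (5) is the law (1). In that model, (4) also shows that the prediction stays close to $p$ whenever $B^2\ll\log t\ll1/\|p\|_\infty$. For high-entropy contexts, this window extends to times that are exponential in $1/\|p\|_\infty$.

*Proof sketch (App. B.5 for details).* The Kneser–Ney estimators with discount $1/t$ form an approximate trajectory of the population flow, and convexity forces the true trajectory to track it. The private parts $u_N$ have mean zero, so $b$ is the average of the training logits. The fresh prediction is therefore the normalized *geometric mean* of the training predictions.

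In the single-occurrence model, token $v$ has training probability close to $1$ on a fraction $p_v$ of the contexts, and close to $p_v/t$ on the rest. The geometric mean is $(p_v/t)^{1-p_v}$, which gives (1).

### 5.2 Arbitrarily late times and the NTP-SVM

Theorem 2 fixes $t$ while $m$ grows. To leading order, the two limits can be taken at any relative speed, and the supports can be arbitrary. The limit is described by a population version of the NTP-SVM.

**Lemma 1 (Population NTP-SVM).** *On the active tokens, $\beta\mapsto\mathbb E_\nu\operatorname{dist}^2(\beta,\mathcal C_S)$ has a minimizer that is unique modulo constants. Let $\beta(\nu)$ be the minimizer whose entries sum to the largest support size under $\nu$, extended by zero to inactive tokens. Then:*

- *(a) $\beta_v>0$ for every active token.*
- *(b) If $|S|$ is constant, then $\beta=a$.*
- *(c) In the sampled model, $p_v>p_w$ implies $\beta_v>\beta_w$.*

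**Theorem 4 (Generalization of the implicit bias).** *Suppose Assumption 1 holds. Let $\overline W$ be either $W^{\rm mm}$, or $W(t_m)/\log t_m$ for an arbitrary sequence $t_m\to\infty$. For a fresh context $x$,*

$$
\min_{\lambda\in\mathbb R}\big\|(\overline Wh(x)-\lambda\mathbf 1)_+-\beta(\nu_x)\big\|_1\to0\quad\text{in probability}.
$$

Thus, on a fresh context, every possible token is eventually ranked above every impossible one. Recall that $\operatorname{sparsemax}$ is Euclidean projection onto the simplex [13].

**Corollary 1.** *In the setting of Theorem 4 and the sampled model, with probability tending to one, $\overline Wh(x)$ correctly orders all pairs of tokens that have different probabilities. In the single-occurrence model, in probability,*

$$
\operatorname{sparsemax}(\overline Wh(x))\to p(x),\qquad
\frac{\mathrm{KL}\big(p(x)\,\|\operatorname{softmax}(W(t_m)h(x))\big)}{\log t_m}\to\|p(x)\|_\infty-\|p(x)\|_2^2 .
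$$

The perplexity at a fresh context therefore grows as a power of the training time, with exponent at most $1/4$. The exponent is zero only when $p(x)$ is uniform on its support. The same logits, rescaled and read through sparsemax, are consistent. With the suffix features of Proposition 1(b), $\operatorname{sparsemax}(W^{\rm mm}h(x))$ is a consistent language model with no tuning parameter.

## 6 Related work

The NTP-SVM and the description of a corpus by distinct contexts come from [1], which builds on the one-hot theory of [2, 3]. Zhao et al. [4] study the geometry obtained when the embeddings of the training contexts are also optimized. These works describe the fit to the training set. We take from [2] the idea of comparing GD with a point that moves at logarithmic speed, and from [3] the comparator inequality for GD.

The closest statistical result is due to Shamir [6]. For binary labels, and inputs made of a fixed-dimensional part and a nearly orthogonal part, he shows that the max-margin predictor asymptotically minimizes a squared hinge loss. That loss is known to estimate class probabilities [7]. The objective in Lemma 1 is its counterpart for sparse soft labels, so the binary SVM case of Corollary 1 is anticipated by [6, 7].

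A different route to the SVM uses regimes in which it coincides with least-squares interpolation [8, 9, 10]. Our proof does not need this coincidence. These results concern the endpoint of training, and they give neither the finite-time limit in Theorem 2 nor the law (5). Assumption 1 is modeled on the spectral conditions for benign overfitting in regression [11] and on spiky-smooth kernels [12].

Wu et al. [5] prove, for Gaussian logistic regression, that early-stopped GD is calibrated and that GD at convergence is not. For our class of embeddings, we compute the miscalibration and show how to remove it at late times. Carlsson et al. [21] observe that language models fine-tuned to near-zero loss have sharp predictions and poor perplexity, yet decode well greedily. Corollary 1 shows a similar pattern in linear models.

Kneser–Ney smoothing has been derived from explicit priors [16, 17], and classical smoothing rules have been found in in-context prediction by induction heads [18]. In Theorem 3 it arises from unregularized training, and it is the step that leads to the fresh-context law.

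## 7 Conclusion, limitations and future work

Under Assumption 1, overtraining applies a universal distortion to the true next-token law. For single-occurrence data, we computed its late-time form and inverted it, both along the regularization path and for GD at all diverging times.

Our analysis keeps the embeddings fixed, treats contexts as independent, and holds $V$ and $R$ fixed as $m$ grows. The following questions remain.

- **Rates.** Theorems 1, 2 and 4 give no rate in $m$. The constant-order terms in (5) are proved with $m\to\infty$ taken first. The bounds (3) and (4) are informative only for $\log t\gg B^2$, which may be pessimistic.
- **Inversion at finite GD times.** We have not proved that $p\mapsto\Psi_t(p)$ is injective for every fixed $t$.
- **Other spectra and trained embeddings.** Without condition (ii), or with feature learning, the cost of memorization changes, and the law may change with it.

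## A Notations

**Arrays and decoders.** An *array* is a list $y=(y_j)_{j\le m}$ of vectors in $\mathbb R^V$, with the Euclidean inner product. The matrix $K$ acts on the index $j$.

A decoder $W=\sum_ju_jh_j^\top$ has *coefficients* $u$ and training logits $Ku$. All decoders below have this form. We write $W[y]$ for the decoder with training logits $y$. Then

$$
\|W[y]\|^2=\langle y,K^{-1}y\rangle,\qquad \langle W,W[y]\rangle=\langle u,y\rangle,\qquad \|u\|\le c^{-1/2}\|W\|.
$$

Here and below, we work on the event in Assumption 1(i).

**Sampling.** Draw $2m$ contexts in $m$ pairs, choose one member of each pair for training by a fair coin, and then draw the counts. The other $m$ contexts are fresh.

By (ii) and spectral truncation,

$$
K^+=I+P^++Z^+,\qquad \operatorname{rank}P^+=o_P(m),\qquad \|Z^+\|=o_P(1),
$$

where $P^+$ and $Z^+$ are symmetric and depend only on the $2m$ contexts. Taking the training block gives $K=I+P+Z$ with the same bounds. The matrix $K$ inherits (i). It also inherits (iii), because interpolating on fewer points costs no more.

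We write $J$ for a uniformly random training index. The law of $(x_J,N_J)$ does not depend on $m$. All population quantities are measurable in $\nu$, since they are continuous once the set of atoms of $\nu$ is fixed.

Constants $C$ may depend on $V$, $R$ and $c$. In B.2–B.4 they may also depend on the stated uniform bounds and on the time horizon. In B.5 they are absolute.

**An identity.** For $\bar X\ge0$ with $|\bar X|=|N|$, and logits $\ell$ with fitted counts $X$,

$$
F_N(\ell)+(N-\bar X)\cdot\ell=\sum_v\big(N_v\log N_v-\bar X_v\log\bar X_v\big)+\mathrm{KL}(\bar X\|X). \tag{6}
$$

Indeed, $N-\bar X$ sums to zero, so $\ell$ may be replaced by $\log X$.

**Two standard facts.** First, GD on a convex function with a $(1/\eta)$-Lipschitz gradient decreases the loss. It also satisfies, for every $W^\circ$ and $k\le k'$ [3, 5],

$$
\|W_{k'}-W^\circ\|^2+2\eta(k'-k)L(W_{k'})\le\|W_k-W^\circ\|^2+2\eta(k'-k)L(W^\circ). \tag{7}
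$$

The same inequality holds for a convex gradient flow, along which the norm of the gradient is also nonincreasing.

Second, by Sauer's lemma, $M$ affine functions on a $D$-dimensional space have at most $\sum_{i\le D+1}\binom Mi$ patterns of positivity. This number is $e^{o(m)}$ when $M=O(m)$ and $D=o(m)$.

## B Proofs

### B.1 Auxiliary Lemmata

**Lemma 2 (Damping).** *Let $\xi_j=\xi(x_j,N_j)$, where $\xi$ is a fixed bounded function with $\mathbb E[\xi_j\mid x_j]=0$. There are weights $\chi_j\in[0,1]$ with $\sum_j(1-\chi_j)=o_P(m)$ such that the array $\chi\xi=(\chi_j\xi_j)_j$ satisfies*

$$
\|K\chi\xi-\xi\|=o_P(\sqrt m).
$$

*Consequently, $\|K^{-1}\xi-\xi\|=o_P(\sqrt m)$.*

*Proof.* Let $\mathcal E$ be the range of $P$ acting on arrays. Its dimension is $o_P(m)$. Linear programming duality gives

$$
\max\Big\{\sum_j\chi_j:\ \chi\in[0,1]^m,\ \chi\xi\perp\mathcal E\Big\}=\min_{e\in\mathcal E}\sum_j(1-\xi_j\cdot e_j)_+ . \tag{8}
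$$

Fix an integer $M$ and let $\psi(y)=M^{-1}\sum_{i=1}^{M^2}\mathbf 1[y>i/M]$. Then $0\le\psi(y)\le y_+$. Also $\psi(y)=M$ for $y>M$, and $\psi(y)\ge y-1/M$ for $y\le M$.

Condition on the contexts and coins. Call $j$ *good* if every atom of $\nu_{x_j}$ has mass at least $1/M$. For good $j$ and any fixed vector $e_j$,

$$
\mathbb E\,\psi(1-\xi_j\cdot e_j)\ge1-1/M.
$$

To see this, suppose first that some atom makes the argument exceed $M$. That atom alone contributes at least $1$. Otherwise, use $\psi(y)\ge y-1/M$ and $\mathbb E\xi_j=0$.

As $e$ ranges over $\mathcal E$, the table $\big(\psi(1-\xi(x_j,N)\cdot e_j)\big)_{j,N}$ takes $e^{o_P(m)}$ values, by Sauer's lemma. Hoeffding's inequality and a union bound show that (8) is at least

$$
(1-1/M)\,\#\{\text{good }j\}-o_P(m).
$$

The probability that $j$ is good tends to one as $M\to\infty$. So (8) equals $m-o_P(m)$.

Take an optimal $\chi$. Then $P\chi\xi=0$ and $\|\chi\xi-\xi\|=o_P(\sqrt m)$. Hence $K\chi\xi=\chi\xi+Z\chi\xi$ is within $o_P(\sqrt m)$ of $\xi$. Applying $K^{-1}$, whose norm is at most $1/c$, gives the last claim. ∎

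**Lemma 3 (Transfer to fresh contexts).** *Let $W$ be computed from the training set, with coefficients satisfying $\|u\|=O_P(\sqrt m)$, and put $b_j=Wh_j-u_j$. Let $\phi_x(b)=b_{w(x)}-b_{v(x)}-\lambda(x)$, where the tokens $w(x),v(x)$ and the number $\lambda(x)$ are fixed measurable functions of $x$. Let $\mathcal A_x$ be a set of count vectors, also measurable in $x$, with $\nu_x(\mathcal A_x)>0$. If*

$$
\mathbf 1[N_J\in\mathcal A_{x_J}]\;\phi_{x_J}(b_J)_+\to0\quad\text{in probability},
$$

*then $\phi_x(Wh(x))_+\to0$ in probability for a fresh context $x$.*

*Proof.* Extend $u$ by zero to all $2m$ indices and set $b=(K^+-I)u$. This agrees with $b_j$ on training indices and equals $Wh(x_j)$ on fresh indices. The array $e=P^+u$ satisfies $\|b-e\|=o_P(\sqrt m)$.

Fix $\epsilon,\gamma>0$. Choose $\pi>0$ so that, with probability tending to one, at most $\gamma m$ indices have $\nu_{x_j}(\mathcal A_{x_j})<\pi$. Condition on the $2m$ contexts, and consider the sets

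$$
\mathcal B(e')=\{j\le2m:\ \phi_{x_j}(e'_j)>\epsilon,\ \ \nu_{x_j}(\mathcal A_{x_j})\ge\pi\},\qquad e'\in\operatorname{range}P^+ .
$$

By Sauer's lemma, there are $e^{o_P(m)}$ such sets.

For a fixed set of size at least $\gamma m$, count its training indices that have $N_j\in\mathcal A_{x_j}$. This count is a sum of $m$ independent indicators, one for each pair, and its mean is at least $\pi\gamma m/2$. By Hoeffding's inequality and a union bound, with probability tending to one, the count is at least $\pi\gamma m/4$ for all such sets at once.

For $\mathcal B(e)$, the hypothesis makes this count $o_P(m)$. So $|\mathcal B(e)|<\gamma m$ with probability tending to one. Hence at most $2\gamma m+o_P(m)$ indices have $\phi_{x_j}(b_j)>2\epsilon$. Since $\gamma$ and $\epsilon$ are arbitrary, averaging over the fresh indices proves the claim. ∎

### B.2 Key Lemma

Consider a measurable family of population states $u(\nu)$ with uniformly bounded entries and $\mathbb E_\nu u_N(\nu)=0$. Let $\Psi(\nu)$ be their predictions.

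Evaluating the states, fitted counts and residuals at $(\nu_{x_j},N_j)$ gives arrays $\bar u$, $\bar X$ and $\bar r$. Lemma 2 applies to both $\bar u$ and $\bar r$. Let $\chi$ be the weights it gives for $\bar r$, and put

$$
\mathcal L=\mathbb E_x\,G_{\nu_x}(u(\nu_x)),\qquad \Delta(W)=\sum_j\chi_j\,\mathrm{KL}(\bar X_j\|X_j),
$$

where $X_j$ are the fitted counts of $W$. Taking $b=0$ in (2) shows that $\mathcal L$ is finite.

**Lemma 4.** *Let $W$ be computed from the training set and have uniformly bounded coefficients $u$.*

- *(a) For each $\gamma>0$, there is $W^\circ$ with $\|W^\circ-W[\bar u]\|=o_P(\sqrt m)$ and $L(W^\circ)\le m(\mathcal L+\gamma)+o_P(m)$.*
- *(b) $L(W)\ge m\mathcal L-\langle\bar r,u-\bar u\rangle+\Delta(W)-o_P(m)$.*
- *(c) Suppose $\|W-W[\bar u]\|^2+\Delta(W)=o_P(m)$. Then $X_J-\bar X_J\to0$ in probability, and $\operatorname{softmax}(Wh(x))\to\Psi(\nu_x)$ in probability for a fresh $x$.*

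*Proof.* (a) Let $f(x)=\max\{\log\Psi(\nu_x),-M\}$ entrywise. As $M\to\infty$,

$$
F_{N_j}(f(x_j)+\bar u_j)\to\mathrm{KL}(N_j\|\bar X_j).
$$

Since $\bar u$ is bounded, the left side is at most

$$
C+\sum_vN_{j,v}\log\frac1{\Psi(\nu_{x_j})_v}\le C'+\mathrm{KL}(N_j\|\bar X_j),
$$

which is integrable. By dominated convergence, its mean is at most $\mathcal L+\gamma$ for large $M$. Take $W^\circ=W[\bar u]+W[f]$, and apply (iii) and the law of large numbers.

(b) Let $\Theta_j=\sum_v(N_{j,v}\log N_{j,v}-\bar X_{j,v}\log\bar X_{j,v})$, which is bounded. Using $F_N\ge\chi_jF_N$ and (6),

$$
L(W)\ge\sum_j\chi_j\Theta_j-\langle K\chi\bar r,u\rangle+\Delta(W).
$$

By Lemma 2, $\langle K\chi\bar r,u\rangle=\langle\bar r,u\rangle+o_P(m)$.

Now apply (6) at the population logits and use $\mathbb E_\nu r_N=0$. This gives $\mathbb E\Theta_j=\mathcal L+\mathbb E\,\bar r_j\cdot\bar u_j$. Hence $\sum_j\chi_j\Theta_j=m\mathcal L+\langle\bar r,\bar u\rangle+o_P(m)$, and (b) follows.

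(c) We have $\|u-K^{-1}\bar u\|=o_P(\sqrt m)$, so $u_J-\bar u_J\to0$ by Lemma 2. Since $\chi_J\to1$, Pinsker's inequality gives $X_J-\bar X_J\to0$.

Let $b_J=Wh_J-u_J$. Entrywise,

$$
\operatorname{softmax}(b_J)\propto X_Je^{-u_J},\qquad \Psi(\nu_{x_J})\propto\bar X_Je^{-\bar u_J}.
$$

So $\operatorname{softmax}(b_J)-\Psi(\nu_{x_J})\to0$.

For active $v,w$, this gives $b_{J,w}-b_{J,v}-\log(\Psi_w/\Psi_v)\to0$. For active $v$, inactive $w$ and any $M$, it gives $(b_{J,w}-b_{J,v}+M)_+\to0$. Lemma 3 transfers each statement to a fresh context. In applying it, we let $\mathcal A_x$ contain all count vectors, and we take $\phi_x=0$ where the pair $(v,w)$ is not of the stated type. ∎

### B.3 Proof of Theorem 1

Take $u(\nu)$ to be the population ridge minimizer, and let $W=\widehat W_t$. Stationarity gives $\bar u=t\bar r$ and $u=tr$, so Lemma 4 applies.

By Lemma 2, $\|W[\bar u]\|^2=\|\bar u\|^2+o_P(m)$. Completing the square in Lemma 4(b) gives

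$$
L(W)+\frac{\|W\|^2}{2t}\ge m\mathcal L+\frac{\|W[\bar u]\|^2}{2t}+\frac{\|W-W[\bar u]\|^2}{2t}+\Delta(W)-o_P(m).
$$

By optimality and Lemma 4(a), the left side is at most $m(\mathcal L+\gamma)+\|W[\bar u]\|^2/(2t)+o_P(m)$ for every $\gamma>0$. Lemma 4(c) now proves the first claim.

For the second claim, strict convexity shows that $Q_z(q)$ is the unique distribution satisfying

$$
Q_z\propto q\,e^{t(e_z-Q_z)}\quad\text{entrywise}. \tag{9}
$$

Every row has the same support as $q$, so the stationary distribution is unique. Uniqueness and compactness make both $Q(q)$ and $\mathcal D_t(q)$ continuous on the closed simplex.

In the single-occurrence model, take $q=\widehat\Psi_t(\nu)$. For active $z$, we have $u_{e_z}=t(e_z-X_{e_z})$, so $X_{e_z}$ solves (9). The equation $\mathbb Er_N=0$ then reads $\sum_zp_zQ_z(q)=p$. Hence $\mathcal D_t(q)=p$, and continuity finishes the proof. ∎

### B.4 Proof of Theorem 2

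Condition (iii) for the constant function forces $\|K\|\to\infty$. Thus $\eta\to0$ in probability.

Every residual has norm at most $\sqrt2R$. On a bounded time interval, the GD coefficients $u(t)$ and the population array $\bar u(t)$ therefore have bounded entries. Over an interval of length $\theta$, each entry changes by at most $C(\theta+\eta)$. The population states have mean zero because $\mathbb E r_N=0$. So Lemma 4 applies at each time $t$.

Write $\Delta_t$ for the corresponding value of $\Delta(W(t))$, and let

$$
E(t)=\|W(t)-W[\bar u(t)]\|^2 .
$$

Let $t'=t-\theta\ge0$. Apply (7) between $t'$ and $t$, with the comparator from Lemma 4(a) at time $t$ and $\gamma=\theta$. Bounding $L(W(t))$ from below by Lemma 4(b), we get

$$
E(t)+2\theta\Delta_t\le\|W(t')-W[\bar u(t)]\|^2+2\theta\langle\bar r(t),u(t)-\bar u(t)\rangle+2\theta^2m+o_P(m).
$$

Put $d=\bar u(t)-\bar u(t')$. The first term on the right equals

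$$
E(t')-2\langle u(t')-K^{-1}\bar u(t'),d\rangle+\langle d,K^{-1}d\rangle .
$$

Up to errors $o_P(\sqrt m)$, we have the following three estimates.

- $K^{-1}\bar u(t')=\bar u(t')$, by Lemma 2.
- $\|d-\theta\bar r(t)\|\le C\theta^2\sqrt m$, by the Lipschitz property of $\nabla G_\nu$ and the law of large numbers.
- $u-\bar u$ changes by at most $C\theta\sqrt m$ between $t'$ and $t$.

The terms of order $\theta$ therefore cancel, leaving

$$
E(t)+2\theta\Delta_t\le E(t-\theta)+C\theta^2m+o_P(m). \tag{10}
$$

Start from $E(0)=0$ and iterate (10) on a fixed grid with $\theta=t/i$. This gives $E(t)\le Ct\theta m+o_P(m)$. Since $i$ is arbitrary, $E(t)=o_P(m)$ for every fixed $t$.

Substituting this back into (10) gives $\Delta_t\le C\theta m+o_P(m)$ for every small $\theta$. Hence $\Delta_t=o_P(m)$, and Lemma 4(c) proves the theorem. ∎

### B.5 Proof of Theorem 3

This proof concerns only the population flow on the active tokens. Norms and inner products are those of $L^2(\nu)$, and we write $G=G_\nu(u(t))$. Operations on vectors are entrywise. For $t\ge2$, set

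$$
\xi_N=\mathbf 1_S-|S|g,\qquad \zeta_N=\mathbf 1_S-a,\qquad \bar X_N=N-\xi_N/t=|N|\,\mathrm{KN}_{1/t}(\cdot\mid N).
$$

Then $\|\zeta\|^2\le s$ and $\|\zeta-\xi\|^2=s\kappa$. On $S$, we have $1/2\le\bar X\le R$. Everywhere, $\bar X\ge|S|g/t$.

Both $r$ and $\xi$ have mean zero over $N$ and sum to zero over tokens. So $r-\xi/t=\bar X-X$ is orthogonal to every array of the form $(b+\lambda_N\mathbf 1)_N$. We call such arrays *trivial*.

Define

$$
y=tr,\qquad D=t\,\mathbb E\,\mathrm{KL}(\bar X_N\|X_N),\qquad \bar u=\tau\zeta+\mathbf 1_S\log\frac{\bar X}{|S|g}.
$$

The arrays $\log X-u$ and $\log\bar X-\bar u=\log g+\tau a+(\log|S|-\tau)\mathbf 1$ are trivial.

**Step 1: an averaged bound.** Let $\bar G=\mathbb E\,\mathrm{KL}(N\|\bar X_N)$. Since $\bar X\ge N-1/t$ on $S$, we have $G_\nu(\bar u)\le\bar G\le2s/t$. Since $g_v\ge\nu_{\min}/R$, we have $\|\bar u\|\le\sqrt s\,(\tau+2B)$. The flow version of (7), started at time zero, gives

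$$
\|u(t)-\bar u(t)\|^2+2tG\le Cs(B+\tau)^2. \tag{11}
$$

Next,

$$
\langle r-\xi/t,\,u-\bar u\rangle=-\langle X-\bar X,\,\log X-\log\bar X\rangle\le-D/t.
$$

Therefore

$$
\frac{d}{dt}\,\frac12\|u-\bar u\|^2\le-\frac Dt+\|\xi/t-\dot{\bar u}\|\,\|u-\bar u\|. \tag{12}
$$

Here $\dot{\bar u}=\zeta/t+\mathbf 1_S\,\xi/(t^2\bar X)$. An entry of the last term has absolute value at most $2/t^2$ where $\xi\ge0$, and at most $R/(t(t+R))$ where $\xi<0$. Both bounds integrate to at most $CB$ over $[2,\infty)$. Together with (11) at $t=2$, this gives

$$
\rho(t):=\|u(2)-\bar u(2)\|+\int_2^t\|\xi/t'-\dot{\bar u}(t')\|\,dt'\le C\sqrt s\,B+\sqrt{s\kappa}\,\tau .
$$

By (12), $\|u-\bar u\|\le\rho$. Integrating (12) then gives

$$
\int_2^tD\,\frac{dt'}{t'}\le\frac{\rho(t)^2}2\le Cs\varepsilon\tau. \tag{13}
$$

**Step 2: approximate monotonicity.** We differentiate $D$. Use $\frac d{dt}(t\bar X)=N$, the constancy of $|X|$ and $|\bar X|$, and the triviality of $\log X-u$. The result is

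$$
\dot D=G-\bar G-\langle y-\xi,y\rangle/t .
$$

Let $M=\langle r,\zeta\rangle=\mathbb E\sum_{v\notin S}X_{N,v}$ be the off-support mass. Then

$$
G-M=\mathbb E\sum_{z\in S}\Big(N_z\log\frac{N_z}{X_{N,z}}-N_z+X_{N,z}\Big), \tag{14}
$$

and every summand is nonnegative. The same identity for $\bar X$ gives $\bar G\ge\langle\xi,\zeta\rangle/t$. Writing $y=(y-\xi)+(\xi-\zeta)+\zeta$, we obtain

$$
\dot D\le G-M+\frac{s\kappa-\|y-\xi\|^2}{2t}.
$$

By (11), there is an absolute constant $C_1$ such that $G\le\min\{\nu_{\min}/10,\ s/\tau\}$ whenever $\tau\ge C_1B$. Each summand in (14) is then at most $1/10$, which forces $X_{N,z}\ge1/2$. That summand is also at most $r_{N,z}^2/X_{N,z}$.

It follows that $G-M\le2\|r\|^2=-2\dot G$. In logarithmic time,

$$
\frac d{d\tau}(D+2G)\le\frac{s\kappa-\|y-\xi\|^2}2\qquad(\tau\ge C_1B).
$$

Now let $\tau\ge\max\{2C_1B,4\}$. By (13), some logarithmic time in $[\tau/2,\tau-1]$ has $D\le Cs\varepsilon$. Integrating from that time gives

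$$
D(t)\le Cs\varepsilon,\qquad\int_{\tau-1}^{\tau+1}\|y-\xi\|^2\,d\tau'\le Cs\varepsilon. \tag{15}
$$

**Step 3: proof of (3).** Let $\theta=\varepsilon^{1/3}\le1$, and note that $\|\xi\|\le2\sqrt s$. By (15), the root mean square of $\|y-\xi\|$ is at most $C\sqrt s\,\theta$ on each of $[\tau-\theta,\tau]$ and $[\tau,\tau+\theta]$.

On the first interval, use the fact that $\|r\|$ is nonincreasing. This gives $\|y(t)\|\le\|\xi\|+C\sqrt s\,\theta$.

On the second interval, the average of $y$ is $w=(u(e^\theta t)-u(t))/\theta$, and $\|w-\xi\|\le C\sqrt s\,\theta$. Convexity and the Cauchy–Schwarz inequality give

$$
\theta\langle r(t),w\rangle\ge G(t)-G(e^\theta t)=\int_t^{e^\theta t}\|r\|^2\,dt'\ge\frac{\theta^2\|w\|^2}{(e^\theta-1)t}.
$$

Thus $\langle y(t),w\rangle\ge(1-\theta)\|w\|^2$. Expanding $\|y(t)-w\|^2$ and using the preceding bounds, we get $\|y(t)-\xi\|^2\le Cs\theta$.

We have $y-\xi=t(\bar X-X)$. By Cauchy–Schwarz, its in-support entries have expected $\ell_1$ norm at most $Cs\sqrt\theta=Cs\varepsilon^{1/6}$.

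For the other entries, use $\alpha\log(\alpha/\alpha')-\alpha+\alpha'\ge(\sqrt\alpha-\sqrt{\alpha'})^2$ and $\mathbb E\sum_{v\notin S}t\bar X_{N,v}\le s$. Their expected $\ell_1$ norm is at most $D+2\sqrt{sD}\le Cs\sqrt\varepsilon$. This proves (3).

**Step 4: the fresh prediction.** Since $\mathbb Eu_N=0$, we have

$$
b=\mathbb E\log X_N\quad\text{modulo constants}. \tag{16}
$$

Let $d=\mathbb E\log(X_N/\bar X_N)$ and $\psi(\alpha)=e^\alpha-1-\alpha$. By $t\bar X\ge g$ and Jensen's inequality,

$$
D=\mathbb E\sum_vt\bar X_{N,v}\,\psi\Big(\log\frac{X_{N,v}}{\bar X_{N,v}}\Big)\ge\sum_vg_v\psi(d_v).
$$

By (16), $\Psi_t(\nu)\propto g\,e^{T+d}$, where

$$
T_v=\mathbb E\Big[\mathbf 1[v\in S]\log\frac{t\bar X_{N,v}}{|S|g_v}\Big]\in\big[0,\ a_v(\tau+2B)\big].
$$

Using $\log\alpha\le\alpha-1$,

$$
\mathrm{KL}(g\|\Psi_t(\nu))=\log\sum_vg_ve^{T_v+d_v}-g\cdot(T+d)\le\max_vT_v+D.
$$

With (15), this proves (4).

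Finally, suppose $|S|$ is constant. Then $\kappa=0$ and $|S|g=a$. As $t\to\infty$, (3) gives $X_{N,v}\to N_v$ on $S$ and $tX_{N,v}\to a_v$ off $S$, for each of the finitely many atoms $N$. By (16), modulo constants,

$$
b_v=a_v\log\gamma_v+(1-a_v)(\log a_v-\tau)+o(1).
$$

Adding $\tau$ to every coordinate and exponentiating gives (5). ∎

### B.6 Proof of Lemma 1

We work on the active tokens. A token that minimizes $\beta$ lies in some support $S$, and for that support $\operatorname{dist}(\beta,\mathcal C_S)\ge(\max\beta-\min\beta)/\sqrt2$. So the objective is coercive modulo constants, and a minimizer $\beta$ exists.

The projection of $\beta$ onto $\mathcal C_S$ is $\beta+\Lambda_S$, where

$$
\Lambda_{S,z}=c_S-\beta_z\quad(z\in S),\qquad\Lambda_{S,v}=-(\beta_v+1-c_S)_+\quad(v\notin S).
$$

The level $c_S$ is the root of the strictly increasing function

$$
k_S(c)=\sum_{z\in S}(c-\beta_z)-\sum_{v\notin S}(\beta_v+1-c)_+ .
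$$

In particular, $\Lambda_S$ sums to zero. Optimality of $\beta$ is equivalent to $\mathbb E\Lambda_S=0$.

Let $v^*$ maximize $\beta$. Since $k_S(\beta_{v^*}+1)>0$, we have $c_S<\beta_{v^*}+1$. Hence

$$
\Lambda_{S,v^*}<0\quad\text{whenever }v^*\notin S. \tag{17}
$$

*Uniqueness.* The problem is equivalent to minimizing $\mathbb E\|\Lambda_S\|^2$ subject to $\beta+\Lambda_S\in\mathcal C_S$. By strict convexity, all minimizers share the same $\Lambda$. By (17), the constraint at $v^*$ is tight for all of them. So for $z\in S$,

$$
\beta_z-\beta_{v^*}=\mathbf 1[v^*\notin S]-\Lambda_{S,z}+\Lambda_{S,v^*}.
$$

This determines $\beta$ modulo constants.

(a) Shift $\beta$ so that $\min_Sc_S=1$, where the minimum is over supports of positive probability. Let $v$ minimize $\beta$.

If $v\in S$, then $c_S$ is at least the average of $\beta$ over $S$, so $\Lambda_{S,v}\ge0$. Since $\mathbb E\Lambda_{S,v}=0$, there are two cases. If $\Lambda_{S,v}<0$ for some $S\not\ni v$, then $\beta_v>c_S-1\ge0$. Otherwise every $\Lambda_{S,v}$ vanishes, and $\beta_v=c_S\ge1$ for any $S\ni v$. In both cases $\beta>0$.

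It follows that $k_S(1)=|S|-\sum_v\beta_v$. So $\min_Sc_S=1$ is exactly the normalization stated in the lemma. For later use, note that $\beta\le R$ and $|\Lambda|\le R+1$ entrywise. Also, since $c_S\ge1$, the vector $\beta+\Lambda_S$ stays in $\mathcal C_S$ after extension by zero.

(b) For $\beta=a$, we get $c_S=1$ and $\Lambda_S=\mathbf 1_S-a$, which has mean zero.

(c) By (a), we may assume $p_v>p_w>0$. Let $\sigma$ swap $v$ and $w$, and consider supports with $v\in S$ and $w\notin S$. The probability $\mathbb P(S)$ is a polynomial in $(p_z)_{z\in S}$ with nonnegative coefficients, and $\mathbb P(\sigma S)$ is obtained by replacing $p_v$ with $p_w$. So $\mathbb P(S)\ge\mathbb P(\sigma S)$, with strict inequality for $S=\{v\}$.

Suppose $\beta_v\le\beta_w$. For $y\in\mathcal C_S$,

$$
\|\sigma y-\beta\|^2-\|y-\beta\|^2=2(y_v-y_w)(\beta_v-\beta_w)\le0.
$$

Thus $\operatorname{dist}(\beta,\mathcal C_{\sigma S})\le\operatorname{dist}(\beta,\mathcal C_S)$, so $\sigma\beta$ is also a minimizer. Uniqueness gives $\beta_v=\beta_w$, and therefore $\Lambda_{\sigma S}=\sigma\Lambda_S$. But then

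$$
\mathbb E(\Lambda_{S,v}-\Lambda_{S,w})=\sum_{S\ni v,\ S\not\ni w}\big(\mathbb P(S)-\mathbb P(\sigma S)\big)(\Lambda_{S,v}-\Lambda_{S,w})>0,
$$

because each last factor is at least $1$. This contradicts $\mathbb E\Lambda_S=0$. ∎

### B.7 Proofs of Theorem 4 and Corollary 1

Let $\beta_j=\beta(\nu_{x_j})$. Let $\Lambda_j$ be the vector $\Lambda_{S_j}$ of B.6 for the law $\nu_{x_j}$, and put $y_j=\beta_j+\Lambda_j\in\mathcal C_{S_j}$. Apply Lemma 2 to $\Lambda$, and define

$$
\tilde\Lambda=\chi\Lambda,\qquad U=W[y],\qquad \Xi=\sum_j\tilde\Lambda_jh_j^\top,\qquad\omega=\|U-\Xi\|.
$$

Both $U$ and $\Xi$ have norm at most $C\sqrt m$ with probability tending to one. Since $U-\Xi=W[\beta]+W[\Lambda-K\tilde\Lambda]$, condition (iii) and Lemma 2 give $\omega=o_P(\sqrt m)$.

For $y'_j\in\mathcal C_{S_j}$ and $v\notin S_j$, define the slack $\mathrm{sl}_{j,v}=y'_{j,z}-y'_{j,v}-1\ge0$, where $z\in S_j$. The vector $\tilde\Lambda_j$ sums to zero and is nonpositive off $S_j$. Also, $y_j$ has zero slack wherever $\Lambda_{j,v}<0$. Hence

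$$
\langle\Xi,U\rangle=\sum_j\sum_{v\notin S_j}|\tilde\Lambda_{j,v}|,\qquad\langle\tilde\Lambda,y'-y\rangle=\sum_j\sum_{v\notin S_j}|\tilde\Lambda_{j,v}|\,\mathrm{sl}_{j,v}\ge0. \tag{18}
$$

**Step 1: a sufficient condition.** We show that the conclusion of the theorem holds for any decoder $\overline W$ such that

$$
\|\overline W-U\|=o_P(\sqrt m),\qquad\sum_j\operatorname{dist}(\overline Wh_j,\mathcal C_{S_j})=o_P(m). \tag{19}
$$

The first condition makes $\overline W$ close to $\Xi$. So its coefficients satisfy $\|u-\Lambda\|=o_P(\sqrt m)$.

Let $y'_j$ be the projection of $\overline Wh_j$ onto $\mathcal C_{S_j}$. The weighted slack in (18) equals $\langle\Xi,\overline W-U\rangle+o_P(m)=o_P(m)$. By (17), $|\Lambda_{J,v^*}|>0$ on the event $v^*\notin S_J$, and its law does not depend on $m$. So on this event, the slack at $(J,v^*)$ tends to zero in probability.

Put $b_J=\overline Wh_J-u_J$. For every $v\in S_J$, it follows that

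$$
b_{J,v}-b_{J,v^*}=\beta_{J,v}-\beta_{J,v^*}+o_P(1).
$$

Now suppose $c_{S_J}=1$ and $w$ is inactive. Then $y_J$ has zero slack at $w$, while $y'_J$ has nonnegative slack there. So

$$
b_{J,w}-b_{J,v^*}\le-\beta_{J,v^*}+o_P(1).
$$

Apply Lemma 3 with $\mathcal A_x=\{N:v\in S\}$ for active $v$, and with $\mathcal A_x=\{N:c_S=1\}$ for inactive $w$. Both displays then hold for the fresh logits $\overline Wh(x)$. Taking $\lambda=(\overline Wh(x))_{v^*}-\beta_{v^*}$ gives the conclusion.

**Step 2: the NTP-SVM.** The decoder $U$ is feasible, so $\|W^{\rm mm}\|\le\|U\|$. By (18), $\langle\Xi,W^{\rm mm}-U\rangle\ge0$. Hence

$$
\|W^{\rm mm}-U\|^2\le-2\langle U,W^{\rm mm}-U\rangle\le2\omega\|W^{\rm mm}-U\|.
$$

This proves (19) for $W^{\rm mm}$.

**Step 3: GD.** Define the moving comparator

$$
W^\circ(t)=W\big[(\mathbf 1_{S_j}\log N_j)_j\big]+U\log t,
$$

where the bracketed array is zero off the supports. It fits the in-support odds exactly, and $L(W^\circ(t))\le Vm/t$ for $t\ge1$.

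For $t\ge2(R+1)$, the vectors $\bar X_j=N_j-\tilde\Lambda_j/t$ are nonnegative. Apply (6) with these vectors, drop the KL term, sum over $j$ and multiply by $t$. With (18), this gives $tL(W)+\langle\Xi,W\rangle\ge\langle\Xi,U\rangle\log t-Cm$. Therefore, for every $W$,

$$
\langle\Xi,W-W^\circ(t)\rangle\ge-tL(W)-Cm. \tag{20}
$$

Given a large $t$, put $\tau=\log t$ and choose times $t_i=2^it_0$, with $t_I=t$ and $8(R+1)\le t_0<16(R+1)$. Then $I\le2\tau$. Set

$$
d_i=\|W(t_i)-W^\circ(t_i)\|,\qquad E_i=d_i^2+\tfrac12t_iL(W(t_i)).
$$

On the event $\eta\le1$, the GD time elapsed between $t_i$ and $t_{i+1}$ lies in $[t_i/2,2t_i]$. Applying (7) with $W^\circ(t_{i+1})=W^\circ(t_i)+U\log2$ gives

$$
E_{i+1}\le d_i^2-2\log2\,\langle U,W(t_i)-W^\circ(t_i)\rangle+Cm .
$$

By (20) at time $t_i/4$, the inner product is at least $-\omega d_i-\frac14t_iL(W(t_i))-Cm$. So

$$
E_{i+1}\le E_i+2\omega d_i+Cm.
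$$

Also $E_0\le Cm$, by (7) with comparator $0$. Summing and solving the resulting quadratic inequality gives $\max_iE_i\le C(m\tau+\omega^2\tau^2)$. Thus, simultaneously for all large $t$,

$$
\|W(t)-\tau U\|\le C(\sqrt{m\tau}+\omega\tau),\qquad L(W(t))\le Cm\tau^2/t. \tag{21}
$$

It remains to check approximate feasibility. For any logits $\ell$ and any $\sigma>0$,

$$
\operatorname{dist}(\ell,\sigma\mathcal C_S)\le C\big(1+e^\sigma F_N(\ell)\big). \tag{22}
$$

To see this, shift $\ell$ so that it equals $\log X$. Compare it with the vector that is $0$ on $S$ and $\min\{\log X_v,-\sigma\}$ off $S$. The decomposition in (14), for a single context, gives $X_v\le F_N(\ell)$ off $S$ and $|\log X_z|\le C+F_N(\ell)$ on $S$. Since $(\log X_v+\sigma)_+\le e^\sigma X_v$, (22) follows.

Now let $t$ be the given diverging sequence, and take $\sigma=\tau-2\log\tau$. By (21) and (22),

$$
\sum_j\operatorname{dist}\big(W(t)h_j/\sigma,\ \mathcal C_{S_j}\big)\le Cm/\sigma .
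$$

Since $\sigma/\tau\to1$, the decoder $W(t)/\sigma$ satisfies (19). Because $\beta$ is bounded, the conclusion of Step 1 also holds for $W(t)/\tau$. ∎

**Proof of Corollary 1.** The ordering follows from Theorem 4 and Lemma 1(a, c).

In the single-occurrence model, $\beta=p$ by Lemma 1(b). Sparsemax equals $(\ell-\lambda'\mathbf 1)_+$ for the threshold $\lambda'$ that gives total mass one. Changing the threshold moves all entries in the same direction. Hence

$$
\|\operatorname{sparsemax}(\ell)-p\|_1\le2\min_\lambda\|(\ell-\lambda\mathbf 1)_+-p\|_1 ,
$$

which proves consistency.

Finally, $\mathrm{KL}(p\|\operatorname{softmax}(\ell))=\max_v\ell_v-p\cdot\ell+O(\log V)$. Dividing by $\log t_m$ and applying Theorem 4 gives the stated limit. ∎

### B.8 Proof of Proposition 1

(a) Condition (i) is immediate.

For (ii), project $\phi$ onto a finite-dimensional subspace that captures all but $\epsilon^2$ of $\mathbb E\|\phi\|^2$. With probability tending to one, $K_0$ is then a matrix of bounded rank plus a positive semidefinite matrix of trace at most $3\epsilon^2m$. The latter has at most $3\epsilon m$ eigenvalues above $\epsilon$. Since $\epsilon$ is arbitrary, (ii) follows.

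For (iii), write $f=\langle w,\phi\rangle+f_1$ with $\mathbb Ef_1^2\le\epsilon$. Interpolating $f$ costs at most $\|w\|^2+\sum_jf_1(x_j)^2\le2\epsilon m+o_P(m)$.

(b) Let $H$ be the entropy rate of the source. It is positive, because the Shannon entropy of a block is at least minus the logarithm of its collision probability. Rescale the embedding so that

$$
K^+=\frac{\log m}H\sum_{k\ge0}\frac{A_k}{(k+1)(k+2)},
$$

where the entries of $A_k\succeq0$ indicate agreement of the last $k$ tokens. The weights with index at least $k$ sum to $1/(k+1)$.

By a union bound, with probability tending to one, $A_k=I$ for all $k$ beyond a constant multiple of $\log m$. This gives (i).

The Shannon–McMillan–Breiman theorem states that $-k^{-1}\log\mu(\text{last }k\text{ tokens of }x)\to H$ almost surely. Let $k_\pm=\lfloor(1\pm\epsilon)\log m/H\rfloor$, and split the sum into three parts.

- For $k\le k_-$: all but $o_P(m)$ contexts have a length-$k_-$ suffix of probability at least $m^{-1+\epsilon/2}$. So only $o_P(m)$ distinct suffixes of this length occur, and these terms together have rank $o_P(m)$.
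- For $k\ge k_+$: all but $o_P(m)$ contexts have a length-$k_+$ suffix of probability at most $m^{-1-\epsilon/2}$. So all but $o_P(m)$ share this suffix with no other context. These terms contribute $(1+\epsilon+o(1))^{-1}I$ plus a matrix of rank $o_P(m)$.
- The remaining terms form a positive semidefinite matrix of trace $O(\epsilon m)$.

Thus all but $O(\sqrt\epsilon\,m)+o_P(m)$ eigenvalues are within $O(\sqrt\epsilon)$ of $1$. This proves (ii).

A function of finitely many tokens is represented exactly with bounded norm. Such functions are dense in $L^2(\mu)$, and by (i), a remainder $f_1$ costs at most $c^{-1}\sum_jf_1(x_j)^2$. This proves (iii).

(c) Weak mixing makes the product of two independent copies of the source ergodic. So the fraction of positions at which two independent contexts agree converges almost surely to $\gamma=\sum_v\mathbb P(x^{(1)}=v)^2\in(0,1)$.

Let $k_1(x,\tilde x)$ be the first sum inside $\varphi$, and let $k_0=\varphi(\gamma/2+k_1)$. For fixed $m$, as $T\to\infty$, the Gram matrix converges almost surely to

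$$
K_0+\sigma^2I,\qquad\sigma^2=\varphi(1)-\varphi\big((1+\gamma)/2\big)>0.
$$

All Taylor coefficients of $\varphi$ at $\gamma/2$ are positive. Expanding the powers of $k_1$ shows that, for every $k$, the kernel $k_0$ dominates a positive multiple of $\prod_{i\le k}\mathbf 1[x^{(i)}=\tilde x^{(i)}]$ in the positive semidefinite order. Its function space therefore contains every function of finitely many tokens. This space is separable, because $k_0$ is continuous on a compact metric space.

So part (a) applies to the limit matrix after division by $\sigma^2$. Choose $T_m$ large enough that the Gram matrix differs from this limit by $o_P(1)$ in operator norm. Conditions (i)–(iii) are unaffected by such a perturbation. ∎
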